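\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\DG}{\operatorname{DG}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Lower Bounds for Relatively Strongly Monotone Variational Inequalities with a Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower bounds for variational inequalities with a warm start}
\institute{}
\maketitle

\begin{abstract}
We ask whether a starting point close to the solution in Bregman divergence makes it easier to find an approximate weak solution of a relatively $\mu$-strongly monotone variational inequality. In the worst case over prox-functions and dimensions, the answer is negative for two classes of operators, even for randomized methods that know the prox-function. For relatively $M$-bounded operators, the weak gap after $N$ queries can be of order $M^2/(\mu N)$, however small the positive bound $R^2$ on the initial divergence is. For relatively $L$-smooth operators with $\kappa=L/\mu\ge4000$, no number of queries depending only on $L,\mu,R,\varepsilon$ guarantees a weak gap $\varepsilon$, although the divergence to the solution can be reduced at a linear rate. If the feasible set has Bregman radius at most $\Theta$, the complexity is of exact order $\kappa\ln(\mu\Theta/\varepsilon)$ for small $\varepsilon/(\mu\Theta)$ and for all $R^2$ between $\Theta(\varepsilon/(\mu\Theta))^{\kappa/300}$ and $\Theta$. In contrast, for saddle point problems with a separate prox-function for each variable, we bound the duality gap in terms of $R$, with no dependence on $\Theta$.
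\end{abstract}

\section{Introduction and problem statement}\label{sec:intro}

The guarantees of gradient-type methods usually improve when the starting point is near the solution. Restarts and warm starts rely on this property. For minimization, it survives the replacement of a squared norm by a Bregman divergence. The error bounds for relatively smooth \cite{BBT,LFN} and relatively Lipschitz \cite{Lu} functions involve the divergence between the solution and the starting point, and the size of the feasible set plays no role.

Stonyakin, Titov, Makarenko and Alkousa \cite{STMA} studied variational inequalities with relatively $\mu$-strongly monotone operators. Their two main theorems measure accuracy in different ways. For relatively $M$-bounded operators, Theorem~1 of \cite{STMA} bounds the weak gap of mirror descent by $2M^2/(\mu(N+1))$, and the starting point does not enter this bound. For relatively $L$-smooth operators, Theorem~2 of \cite{STMA} states a linear rate in terms of a bound $R^2$ on the initial divergence. That rate concerns the divergence to the solution only. Versions without restarts, which need $O(\kappa\ln(R^2/\varepsilon))$ iterations for $\kappa=L/\mu$, are proved in \cite{CST,Ablaev}.

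It is natural to look for a result that has both features, namely a bound on the weak gap in terms of $R$. Such bounds are easy to obtain under the classical assumptions stated in a norm (Example~\ref{ex:norm} below; see also \cite{NS}). We show that they fail for both classes of \cite{STMA} when the dimension and the prox-function are unrestricted. In the bounded class, the order $M^2/(\mu N)$ cannot be improved for any $R>0$. In the smooth class with $\kappa\ge4000$, the worst-case weak gap after $N$ queries is at least
\[
\frac{\mu\Theta}{150}\Big(\frac{R^2}{\Theta}\Big)^{68/\kappa}e^{-3000N/\kappa},
\]
where $\Theta\ge R^2$ bounds the divergence of all feasible points from the starting point. This quantity tends to infinity with $\Theta$ when the other parameters are fixed.

Let us compare these statements with the known lower bounds. The order $M^2/(\mu N)$ is classical for Euclidean minimization \cite{NY}, where it requires a sufficiently distant starting point. Under relative smoothness, Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} proved a lower bound of order $LR^2/N$ for minimization by methods that access the prox-function through an oracle. Aguirre and Ostrovskii \cite{AO} obtained the order $L/N$ for deterministic methods and the entropy on the simplex. Lower bounds for the weak gap of Lipschitz monotone operators can be based on affine skew-symmetric maps; see, for instance, \cite[Proposition~G.7]{Loginov}. The effect studied here needs a different kind of instance. By Example~\ref{ex:norm} and Theorem~\ref{th:saddle}, it cannot occur under the classical assumptions, in minimization, or in saddle point problems with a separable prox-function. To our knowledge, it has not been observed before.

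Several ingredients of our constructions are borrowed. Revealing one piece of an instance per query goes back to \cite{NY}, and we use a randomized form of this argument, as in \cite{WS}. Smoothed maxima of shifted linear forms are used in \cite{GN,AO}. Building the kinks of a hard function into the prox-function is an idea of \cite{DTAB}. A prox-function in which one block of variables sets the curvature of another is central to \cite{Sherman}. The main new ingredient is the planar non-potential operator of Lemma~\ref{lem:plane}.

The rest of the article has three main sections and a conclusion. Section~\ref{sec:bounded} treats relatively bounded operators. Section~\ref{sec:smooth} contains the lower bound for relatively smooth operators and a matching upper bound. Section~\ref{sec:saddle} shows that saddle point problems behave differently.

Let $Q\subset\mathbb R^n$ be convex and compact, and let $g\colon Q\to\mathbb R^n$ be continuous and monotone. The accuracy of a point $\widehat x\in Q$ is measured by the \emph{weak gap}
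\begin{equation}\label{eq:gap}
\Gap(\widehat x)=\max_{x\in Q}\la g(x),\widehat x-x\ra .
\end{equation}
A solution is a point $x_*\in Q$ with $\Gap(x_*)=0$. As is well known, solutions exist and are characterized by
\begin{equation}\label{eq:strong}
\la g(x_*),x-x_*\ra\ge0\quad\forall x\in Q.
\end{equation}

For a differentiable function $\psi$, put $V_\psi(y,x)=\psi(y)-\psi(x)-\la\nabla\psi(x),y-x\ra$. A prox-function $d$ is a convex, continuously differentiable function on $Q$. We write
\[
V=V_d,\qquad J(x,y)=V(x,y)+V(y,x)=\la\nabla d(x)-\nabla d(y),x-y\ra .
\]

\begin{definition}[see \cite{STMA,Inex,CST}]
The operator $g$ is relatively $\mu$-strongly monotone, relatively $M$-bounded, or relatively $L$-smooth if, respectively, for all $x,y,w\in Q$,
\begin{align}
\la g(x)-g(y),x-y\ra&\ge\mu J(x,y),\label{eq:mon}\\
\la g(x),x-y\ra&\le M\sqrt{2V(y,x)},\label{eq:bnd}\\
\la g(y)-g(w),x-w\ra&\le LV(x,w)+LV(w,y).\label{eq:smooth}
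\end{align}
\end{definition}
We always take $L\ge\mu>0$ and write $\kappa=L/\mu$.

\begin{remark}\label{rem:basic}
For convex $\psi$, the three-point identity gives
\begin{equation}\label{eq:three}
\la\nabla\psi(y)-\nabla\psi(w),x-w\ra\le V_\psi(x,w)+V_\psi(w,y).
\end{equation}
Hence $\nabla\psi$ is relatively $L$-smooth if $Ld-\psi$ is also convex. Replacing $(d,g)$ by $(\alpha d,\beta g)$ multiplies $\mu$ and $L$ by $\beta/\alpha$, the constant $M$ by $\beta/\sqrt\alpha$, the divergences by $\alpha$, and the gap by $\beta$.
\end{remark}

\begin{definition}
A method with $N$ queries evaluates $g$ at $N$ adaptively chosen points of $Q$ and returns a point $\widehat x\in Q$. It may be randomized and may perform arbitrary computations. It knows $Q$, $d$, the starting point $x_0$ and the family to which $g$ belongs.
\end{definition}

In the lower bounds, the warm start has the strong form $J(x_*,x_0)\le R^2$, which bounds the divergence in both directions. We first recall what a warm start gives in the classical setting.

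\begin{example}\label{ex:norm}
Let $d$ be $1$-strongly convex in a norm $\|\cdot\|$, and let $V(x_*,x_0)\le R^2$. If $\|g\|_*\le M$ on $Q$, then
$\Gap(x_0)\le\max_x\la g(x),x_0-x_*\ra\le\sqrt2MR$.
If $g$ is $L$-Lipschitz in this norm and satisfies \eqref{eq:mon}, then
\[
\la g(x),w-x\ra\le\la g(x_*),w-x_*\ra+L\|x-x_*\|\,\|w-x_*\|-\mu\|x-x_*\|^2 .
\]
Maximizing over $\|x-x_*\|$ gives $\Gap(w)\le(1+\kappa^2/4)\la g(w),w-x_*\ra$. By Lemma~\ref{lem:upper} below, the last inner product can be made at most $LR^2(1+1/\kappa)^{-k}$ with $2k+1$ queries. Neither estimate depends on the size of $Q$.
\end{example}

\section{Lower bound for variational inequalities with relatively strongly monotone and relatively bounded operators}\label{sec:bounded}

Both of our constructions hide a leaf of the complete $m$-ary tree of depth $K=N+1$. Let $\mathcal L$ be the set of leaves. For $\ell\in\mathcal L$, let $\ell_k$ be its ancestor at depth $k$, so that $\ell_0$ is the root and $\ell_K=\ell$. Let $e_\ell\in\mathbb R^{\mathcal L}$ be the corresponding coordinate vector. For $z\in\mathbb R^{\mathcal L}$ and a node $v$, let $z_v$ be the sum of $z_\ell$ over the leaves of the subtree rooted at $v$. We take
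\begin{equation}\label{eq:Q}
Q=\{x=(z,\sigma)\in\mathbb R_+^{\mathcal L}\times\mathbb R_+^{\mathcal L}:\ \|z\|_1\le Z,\ \|\sigma\|_1\le S\},\qquad x_0=0 .
\end{equation}
A family of operators $(g_\omega)_{\omega\in\mathcal L}$ is called \emph{$\tau$-local} if, for $1\le k\le K$, the conditions $z_{\omega_k}\le\tau$ and $\omega'_k=\omega_k$ imply $g_\omega(z,\sigma)=g_{\omega'}(z,\sigma)$.

\begin{lemma}\label{lem:hide}
Let the family be $\tau$-local and let $m\ge10(KZ+S)/\tau$. For every method with $N$ queries there is a leaf $\omega$ such that, with probability at least $0.9$, the output $(\widehat z,\widehat\sigma)$ for $g_\omega$ satisfies $\widehat z_\omega\le\tau$ and $\widehat\sigma_\omega\le\tau$.
\end{lemma}
\begin{proof}
Fix the random seed of the method and choose $\omega$ uniformly. Consider an auxiliary run in which the $k$th query $(z^k,\sigma^k)$ is answered by the operator of the first leaf in the subtree of $\omega_k$. Denote the output of this run by $(z^K,\sigma^K)$. For each $k\le K$, the point $(z^k,\sigma^k)$ is determined by $\omega_{k-1}$. Given $\omega_{k-1}$, the node $\omega_k$ is uniform among $m$ children. Markov's inequality therefore gives
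\[
\mathbb P\big(z^k_{\omega_k}>\tau\big)\le\frac{Z}{m\tau}\quad(1\le k\le K),\qquad
\mathbb P\big(\sigma^K_{\omega}>\tau\big)\le\frac{S}{m\tau}.
\]
With probability at least $0.9$, none of these events occurs. In that case, by locality and induction on $k$, the auxiliary run coincides with the true run. It remains to average over the seed and select $\omega$. \qed
\end{proof}

We now describe the first family. Let $Z=1/(4K)$, $S=1$ and $0<\tau\le1/(240K^2)$, and take $m$ as in Lemma~\ref{lem:hide}. In this section, sums over $v$ run over all nodes except the root. Put
\begin{align*}
d(z,\sigma)&=\frac12\sum_v z_v^2+\frac1{32}\|z\|_2^2\|\sigma\|_2^2+\frac\tau2\|\sigma\|_2^2,\\
f_\omega(z)&=\max_{\lambda\in\mathbb R_+^K,\ \|\lambda\|_1=1}\Big\{-\sum_{k=1}^K\lambda_k(z_{\omega_k}+3k\tau)-\frac\tau2\|\lambda\|_2^2\Big\},\\
g_\omega(z,\sigma)&=\big(\nabla f_\omega(z)+\sigma,\,-z\big)+\nabla d(z,\sigma).
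\end{align*}
The function $f_\omega$ decreases along the hidden direction $e_\omega$, and the multiplier $\sigma=e_\omega$ cancels this decrease. Moving the multiplier costs almost no divergence while $z$ is near zero. The solution is therefore close to $x_0$, but a method cannot place the multiplier without knowing $\omega$.

\begin{theorem}\label{th:bounded}
Let $M,\mu,R>0$ and let $N\ge0$ be an integer. There are a polytope $Q$, a strictly convex polynomial prox-function of degree four, a point $x_0\in Q$, and a finite family of continuous operators with the following properties. Each operator is relatively $M$-bounded and relatively $\mu$-strongly monotone, and its solution satisfies $J(x_*,x_0)\le R^2$. For every method with $N$ queries, the family contains an operator for which, with probability at least $0.9$,
\[
\Gap(\widehat x)\ge\frac{M^2}{800\,\mu(N+1)} .
\]
\end{theorem}
\begin{proof}
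\emph{Locality.} The maximizer $\lambda$ in the definition of $f_\omega$ is unique. Hence $f_\omega$ is convex and continuously differentiable, and $\la\nabla f_\omega(z),a\ra=-\sum_k\lambda_ka_{\omega_k}$. Suppose that $z_{\omega_k}\le\tau$. The derivative of the maximized expression in $\lambda_k$ is at least $-(3k+2)\tau$, whereas its derivative in $\lambda_j$ for $j>k$ is at most $-(3k+3)\tau$. Thus $\lambda_j=0$ for $j>k$, and the family is $\tau$-local. We also record that
\begin{equation}\label{eq:fomega}
\la\nabla f_\omega(z),e_\omega\ra=-1,\qquad
\la\nabla f_\omega(z),z\ra\ge f_\omega(z)-f_\omega(0)\ge-z_\omega-4K\tau .
\end{equation}

\emph{The constants of the class.} Take $x=(z,\sigma)$ and $x'=(z+a,\sigma+b)$ in $Q$. Put $\alpha=(\sum_va_v^2)^{1/2}\ge\|a\|_2$ and $\beta=\|z\|_2\|b\|_2$. For $\psi=\frac12\|z\|_2^2\|\sigma\|_2^2$, with $\|\cdot\|_F$ the Frobenius norm,
\[
V_\psi(x',x)=\tfrac12\|a(\sigma+b)^T+zb^T\|_F^2+\la z,a\ra\la\sigma,b\ra
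\ge\tfrac12\beta^2-2\alpha\beta\ge\tfrac14\beta^2-4\alpha^2 .
\]
Consequently,
\[
2V(x',x)\ge\tfrac12\alpha^2+\tfrac1{32}\beta^2+\tau\|b\|_2^2 .
\]
In particular, $d$ is strictly convex on $Q$. Since $g_\omega-\nabla d$ is monotone, \eqref{eq:mon} holds with constant $1$. Using $\|\sigma\|_2\le1$ and $\sum_vz_v^2\le KZ^2\le1/16$, we obtain
\[
|\la g_\omega(x),x-x'\ra|\le\big(2+\tfrac14+\tfrac1{64}\big)\alpha+\big(1+\tfrac1{64}\big)\beta+\tau\|b\|_2\le7\sqrt{2V(x',x)},
\]
where the last step is the Cauchy--Schwarz inequality.

\emph{The solution.} Write $x_*=(z,\sigma)$. Since $\nabla d(0)=0$, we have $J_*:=J(x_*,0)=\la\nabla d(x_*),x_*\ra\ge\|z\|_2^2$. Apply \eqref{eq:strong} at $x=(0,e_\omega)$ and use \eqref{eq:fomega}:
\[
0\ge\la\nabla f_\omega(z),z\ra+z_\omega+J_*-\big(\tfrac1{16}\|z\|_2^2+\tau\big)\sigma_\omega\ge\tfrac12J_*-5K\tau .
\]
Hence $J_*\le10K\tau$.

\emph{The gap.} Suppose that $\widehat z_\omega,\widehat\sigma_\omega\le\tau$. Take $x=(z,\widehat\sigma)$ with $z=(\widehat z+Ze_\omega)/2$. Then $\widehat z-z=z-Ze_\omega$, so \eqref{eq:fomega} gives
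\[
\la\nabla f_\omega(z),\widehat z-z\ra\ge Z-z_\omega-4K\tau\ge Z/2-5K\tau .
\]
The vector $p=\widehat\sigma+\nabla_zd(x)$ is nonnegative, and $p_\omega\le\tau+KZ+Z/16\le1/3$. Therefore $\la p,\widehat z-z\ra\ge-Zp_\omega/2\ge-Z/6$, and
\[
\Gap(\widehat x)\ge\la g_\omega(x),\widehat x-x\ra\ge\frac Z3-5K\tau\ge\frac1{16K}.
\]
Finally, multiply $d$ by $M^2/(49\mu^2)$ and $g_\omega$ by $M^2/(49\mu)$. Choose $\tau$ so small that $10K\tau M^2/(49\mu^2)\le R^2$. Remark~\ref{rem:basic} and Lemma~\ref{lem:hide} complete the proof. \qed
\end{proof}

\begin{remark}
The upper bound $2M^2/(\mu(N+1))$ of \cite[Theorem~1]{STMA} is thus optimal, up to an absolute factor, for each fixed $R>0$.
\end{remark}

\section{Lower bound for variational inequalities with relatively strongly monotone and relatively smooth operators}\label{sec:smooth}

The bilinear coupling of Section~\ref{sec:bounded} does not satisfy \eqref{eq:smooth} with a constant independent of $\tau$. We first construct a replacement for it in the plane.

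Fix $0<\gamma\le1/17$, $0<\nu\le1$ and $Z\ge12$, and put $\eta=\gamma^2\nu/32$. Define functions $c,\xi,\varphi$ on $\mathbb R$ by $\xi(0)=\varphi(0)=0$ and
\[
c(t)=\min\{1,(t-2)_+\},\quad \xi'(t)=\min\{t,6\},\quad
\gamma\varphi'(t)=\begin{cases}0,&t\le2,\\1-(2/t)^\gamma,&t\ge2.\end{cases}
\]
Let $\Phi=\varphi(Z)$ and $H(\zeta,s)=\zeta^{1+\eta}s^{-\eta}/(1+\eta)$ for $\zeta\ge0$, $s>0$. The function $H$ is convex, being the perspective of $r^{1+\eta}/(1+\eta)$. For $(t,\sigma)\in[0,Z]\times[0,\infty)$ put
\begin{align*}
A(t,\sigma)&=\big(\varphi(t)/(\Phi+\sigma)\big)^\eta\in[0,1],\\
D(t,\sigma)&=H(\varphi(t),\Phi+\sigma)+\xi(t)+\tfrac\nu2t^2,\\
B(t,\sigma)&=\gamma\nabla D(t,\sigma)+\big((1-A(t,\sigma))c(t),\,0\big).
\end{align*}
With $b=c-\gamma\varphi'$ and $H_s=\partial H/\partial s$, we can write
\begin{equation}\label{eq:B}
B=\big(p+\gamma\xi'(t)+\gamma\nu t,\ \gamma H_s\big),\qquad p=A\gamma\varphi'+(1-A)c=c-Ab .
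\end{equation}
For very large $\sigma$, the factor $A$ is near zero, and $p$ is close to $1$ already at $t=3$. When $A$ is near one, $p$ approaches $1$ only at the slow rate $t^{-\gamma}$. The next lemma shows that the passage between these two regimes respects \eqref{eq:mon} and \eqref{eq:smooth}, with constants independent of $Z$ and $\nu$.

\begin{lemma}\label{lem:plane}
The function $D$ is convex and continuously differentiable. With respect to $D$, the operator $B$ is relatively $(\gamma/2)$-strongly monotone and relatively $34$-smooth.
\end{lemma}
\begin{proof}
\emph{Auxiliary estimates.} The functions $c$ and $\gamma\varphi'$ are nondecreasing and $1$-Lipschitz, and $0\le\gamma\varphi'\le c\le1$. In particular, $0\le p\le1$. For $t>2$ we have $\varphi''(t)=t^{-1}(2/t)^\gamma\le1/2$, and $\varphi''\ge1/8$ on $(2,4]$. Integration gives
\begin{equation}\label{eq:phi}
b^2\le c^2\le16\varphi,\qquad\varphi(4)\ge1/4,\qquad(\varphi')^2\le\varphi .
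\end{equation}

For points $P_i=(t_i,\sigma_i)$, write $\zeta_i=\varphi(t_i)$, $s_i=\Phi+\sigma_i$, $r_i=\zeta_i/s_i$ and $A_i=r_i^\eta$. The values $b_i,c_i,p_i$ are defined in the same way. The function $D$ is continuously differentiable because $H$ and $\varphi$ are, and direct computation gives
\begin{equation}\label{eq:VD}
V_D(P_i,P_j)=A_jV_\varphi(t_i,t_j)+W_{ij}+V_\xi(t_i,t_j)+\tfrac\nu2(t_i-t_j)^2,
\end{equation}
where
\[
W_{ij}=V_H\big((\zeta_i,s_i),(\zeta_j,s_j)\big)=s_i\int_{r_j}^{r_i}(r_i-r)\,\eta r^{\eta-1}\,dr .
\]
All terms of \eqref{eq:VD} are nonnegative, so $D$ is convex. With $u=|A_i-A_j|$, we claim that
\begin{gather}
W_{ij}\ge\frac{\zeta_iu^2}{2(\eta+u)},\qquad\text{and}\qquad W_{ij}\ge\frac{\zeta_iu^2}{2\eta}\ \text{ if }A_i\le A_j,\label{eq:W1}\\
W_{ij}\ge\tfrac12\eta A_js_i\big(\sqrt{r_i}-\sqrt{r_j}\big)^2.\label{eq:W2}
\end{gather}
For \eqref{eq:W1} we may assume $\zeta_i>0$. The substitution $y=|r^\eta-A_i|$ gives $W_{ij}=\zeta_i\int_0^u|1-r/r_i|\,dy$. Since $r,r_i\le1$, we have $y\le\eta|\ln(r/r_i)|$. Thus the integrand is at least $y/\eta$ if $r\ge r_i$, and at least $1-e^{-y/\eta}\ge y/(\eta+u)$ otherwise. For \eqref{eq:W2} we may assume $\bar r=\max\{r_i,r_j\}>0$. It then suffices to use $r^{\eta-1}\ge A_j/\bar r$ and $(r_i-r_j)^2/\bar r\ge(\sqrt{r_i}-\sqrt{r_j})^2$.

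From now on, $u=|A_1-A_0|$.

\emph{Strong monotonicity.} Let $t_0\le t_1$ and $J_D=V_D(P_0,P_1)+V_D(P_1,P_0)$. Then
\begin{align*}
\la B(P_1)-B(P_0),P_1-P_0\ra-\gamma J_D
&=\big[(1-A_1)(c_1-c_0)-c_0(A_1-A_0)\big](t_1-t_0)\\
&\ge-c_0u(t_1-t_0).
\end{align*}
The second bound in \eqref{eq:W1} applies to one of $W_{01}$ and $W_{10}$, and $\zeta_1\ge\zeta_0\ge c_0^2/16$. Hence
\[
J_D\ge\frac{c_0^2u^2}{32\eta}+\nu(t_1-t_0)^2\ge\frac2\gamma\,c_0u(t_1-t_0),
\]
which proves \eqref{eq:mon} with constant $\gamma/2$.

\emph{Smoothness.} Take arbitrary points $P_0,P_1,P_2$, and put $h=t_2-t_1$ and $E=V_D(P_2,P_1)+V_D(P_1,P_0)$. We prove that
\begin{equation}\label{eq:two}
(p_0-p_1)h\le33E,\qquad\big(H_s(\zeta_0,s_0)-H_s(\zeta_1,s_1)\big)(s_2-s_1)\le16E .
\end{equation}
Together with \eqref{eq:B} and \eqref{eq:three}, this gives \eqref{eq:smooth} with constant $33+17\gamma\le34$.

Consider the first inequality, and suppose that $t_1\le4$. The function $c-A_0b$ is $1$-Lipschitz with values in $[0,1]$. Therefore
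\begin{align*}
|p_0-p_1|&\le\min\{1,|t_0-t_1|\}+b_1u\\
&\le|\xi'(t_0)-\xi'(t_1)|+4\sqrt{\zeta_1}\,u\le\sqrt{2V_\xi(t_1,t_0)}+8\sqrt{W_{10}} .
\end{align*}
The last step uses \eqref{eq:W1} and the standard inequality for a convex function with a $1$-Lipschitz derivative. Thus $\theta=p_0-p_1$ satisfies $\theta^2\le66V_D(P_1,P_0)$. Since $|\theta|\le1$ and $\xi''=1$ on $[t_1-1,t_1+1]$, we obtain $\theta h\le V_\xi(t_2,t_1)+\theta^2/2\le33E$.

Suppose next that $t_1>4$, so that $\zeta_1\ge1/4$. Put $\underline A=\min\{A_0,A_1\}$, and let $\psi$ be a primitive of $c-\underline Ab$. Then
\[
p_0-p_1=\psi'(t_0)-\psi'(t_1)+\big[(A_1-\underline A)b_1-(A_0-\underline A)b_0\big].
\]
Both $\psi$ and $\underline A\varphi+\xi-\psi$ are convex. By \eqref{eq:three} and \eqref{eq:VD}, $(\psi'(t_0)-\psi'(t_1))h\le E$. It remains to bound the product of the bracket with $h$ by $32E$.

If $A_1\le A_0$ or $u\le\eta$, then \eqref{eq:W1} gives $W_{10}\ge u^2/(16\eta)\ge u^2/(2\nu)$. The product is then at most $u|h|\le W_{10}+\nu h^2/2\le E$.

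Otherwise the bracket equals $ub_1$, where $\eta<u\le A_1$, and \eqref{eq:W1} gives $W_{10}\ge\zeta_1u/4$. We have $b_1=(2/t_1)^\gamma$ and $\varphi''\ge b_1/(4t_1)$ on $[t_1/2,3t_1/2]$. Integration gives
\[
V_\varphi(t_2,t_1)\ge\frac{b_1|h|}8-\frac{b_1t_1}{32},\qquad\zeta_1\ge\frac{b_1t_1}{32}.
\]
Hence $ub_1|h|\le8A_1V_\varphi(t_2,t_1)+32W_{10}\le32E$. This proves the first inequality in \eqref{eq:two}.

For the second inequality, put $s'=(s_1+s_2)/2$ and $W'=V_H((\zeta_1,s'),(\zeta_1,s_1))$. By \eqref{eq:three} applied to $H$, its left-hand side is at most $2W'+2W_{10}$. For $s\ge s_1/2$ we have $H_{ss}(\zeta_1,s)\le2\eta A_1\zeta_1/s^2$. With $y=s'/s_1$, it follows that
\[
W'\le2\eta A_1\zeta_1(y-1-\ln y)\le2\eta A_1\zeta_1\frac{(y-1)^2}{y}\le2\eta A_1\zeta_1\big(\sqrt{s_2/s_1}-1\big)^2 .
\]
Moreover,
\[
\sqrt{\zeta_1}\big(\sqrt{s_2/s_1}-1\big)=\sqrt{s_2}\big(\sqrt{r_1}-\sqrt{r_2}\big)+\big(\sqrt{\zeta_2}-\sqrt{\zeta_1}\big),
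\]
and $\sqrt\varphi$ is $\frac12$-Lipschitz by \eqref{eq:phi}. Using \eqref{eq:W2}, we obtain $W'\le8W_{21}+\eta h^2\le8V_D(P_2,P_1)$, as required. \qed
\end{proof}

We also need smooth penalties for leaving the hidden path, and a single prox-function that dominates these penalties for all paths. The slope of this prox-function must not depend on $m$. Let $\chi(0)=0$ and $\chi'(t)=\min\{1,(t-1)_+\}$. For a child $i$ of a node $v$, let $\bar z_i=z_v-z_i$ be the total mass of its siblings. For an internal node $v$ define
\[
F_v(z)=2\xi(z_v)+\sum_{i\text{ child of }v}\Big[2\xi(z_i)+\chi\big(z_i+\chi(\bar z_i)-\bar z_i\big)\Big].
\]

\begin{lemma}\label{lem:tree}
On $\mathbb R_+^{\mathcal L}$, the function $F_v$ is continuously differentiable, $\nabla F_v(0)=0$, and $F_v(z)-\chi(\bar z_i)$ is convex for every child $i$ of $v$. For a leaf $\ell$ below $v$, the partial derivative $\partial_\ell F_v$ lies in $[-2,25]$, and it equals $25$ if $z_\ell\ge6$.
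\end{lemma}
\begin{proof}
The first two statements follow from the definition. Each term of $F_v$ is convex, because $\chi$ is convex and nondecreasing. It therefore suffices to prove the convexity of
\[
\chi(t+\chi(s)-s)+2\xi(t)+2\xi(t+s)-\chi(s),\qquad t,s\ge0 .
\]
On any segment this function is continuously differentiable and piecewise polynomial. Consider its second derivative in a direction $(\dot t,\dot s)$. The only negative contribution is $-\dot s^2$, and it occurs only for $1\le s\le2$. Note that $-3/2\le\chi(s)-s\le0$ for $s\ge0$. If $t>7/2$, the first term equals $t+\chi(s)-s-3/2$ and cancels this contribution. If $t\le7/2$, then $t+s<6$, and the two middle terms contribute $2\dot t^2+2(\dot t+\dot s)^2\ge\dot s^2$.

Now let $\ell$ lie in the subtree of the child $i$. The term $2\xi(z_v)$ and the $i$th summand together contribute a number in $[0,25]$ to $\partial_\ell F_v$. Any other child $j$ contributes a number in $[-1,0]$, which is zero unless $z_j>1$ and $\bar z_j<2$. At most two children satisfy these two conditions. If $z_\ell\ge6$, then no $j\ne i$ satisfies them, and the first contribution equals $25$. \qed
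\end{proof}

\begin{theorem}\label{th:smooth}
Let $\kappa=L/\mu\ge4000$ and $0<R^2\le\Theta$, and let $N\ge0$ be an integer. There are a polytope $Q$, a strictly convex prox-function, a point $x_0\in Q$ with $\max_{x\in Q}J(x,x_0)\le\Theta$, and a finite family of continuous operators with the following properties. Each operator is relatively $L$-smooth and relatively $\mu$-strongly monotone, and its solution satisfies $J(x_*,x_0)\le R^2$. For every method with $N$ queries, the family contains an operator for which, with probability at least $0.9$,
\begin{equation}\label{eq:main}
\Gap(\widehat x)\ge\frac{\mu\Theta}{150}\Big(\frac{R^2}{\Theta}\Big)^{68/\kappa}\exp\Big(-\frac{3000N}{\kappa}\Big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Parameters.} Put $\gamma=68/\kappa\le0.017$, $K=N+1$ and
\[
a_k=3(1-27\gamma)^{k-K-1},\qquad a=\sum_{k=1}^Ka_k,\qquad\Gamma=25a+\frac1\gamma+7 .
\]
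These weights satisfy
\begin{equation}\label{eq:weights}
a_j=3+27\gamma\sum_{k=j}^Ka_k\quad(1\le j\le K),\qquad\gamma\Gamma\le a_1 .
\end{equation}
Next, put
\[
Z=(2K+7)\Gamma^2\frac{\Theta}{R^2},\quad\delta=\frac{Z^{-\gamma}}8,\quad\nu=\frac\delta Z,\quad\Lambda=25\gamma a+6\gamma+1-\delta .
\]
This determines $\eta$, $\Phi$, $A$ and $D$. Choose $S$ so large that $A(t,S)\le\delta$ for all $t\in[0,Z]$. Since $\partial_\sigma D<0$ for $t>2$, we can then choose $0<\nu'\le S^{-2}$ such that
\begin{equation}\label{eq:nuprime}
\partial_\sigma D(t,\sigma)+\nu'\sigma<0\quad\text{on }[6,Z]\times[0,S].
\end{equation}
Finally, take $m\ge10(KZ+S)$, and define $Q$ and $x_0$ by \eqref{eq:Q}.

\emph{The family.} Let
\[
d_0(z)=\sum_{k=1}^Ka_k\sum_{v\text{ of depth }k-1}F_v(z),\qquad
f_\omega(z)=\sum_{k=1}^Ka_k\chi(\bar z_{\omega_k}),
\]
and define
\begin{align*}
d(z,\sigma)&=d_0(z)+\sum_{\ell\in\mathcal L}D(z_\ell,\sigma_\ell)+\frac{\nu'}2\|\sigma\|_2^2,\\
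g_\omega(z,\sigma)&=\gamma\nabla d(z,\sigma)+\Big(\nabla f_\omega(z)+\sum_{\ell\in\mathcal L}\big[(1-A(z_\ell,\sigma_\ell))c(z_\ell)-\Lambda\big]e_\ell,\ 0\Big).
\end{align*}
The function $d$ is strictly convex, and $d_0-f_\omega$ is convex by Lemma~\ref{lem:tree}. The operator $g_\omega$ is the sum of a constant vector, the gradient of the convex function $f_\omega+\gamma d_0+\gamma\nu'\|\sigma\|_2^2/2$, and a copy of $B$ in each plane $(z_\ell,\sigma_\ell)$. Adding the inequalities of Remark~\ref{rem:basic} and Lemma~\ref{lem:plane}, we see that $g_\omega$ is relatively $34$-smooth and relatively $(\gamma/2)$-strongly monotone. If $z_{\omega_k}\le1$, then $\chi'(\bar z_{\omega_j})=0$ for all $j>k$. Hence the family is $1$-local.

Let $G_\ell(x)$ be the component of $g_\omega(x)$ corresponding to $z_\ell$. By \eqref{eq:B},
\[
G_\ell=\partial_\ell f_\omega+\gamma\sum_{k=1}^Ka_k\,\partial_\ell F_{\ell_{k-1}}+\big[p(z_\ell,\sigma_\ell)+\gamma\xi'(z_\ell)+\gamma\nu z_\ell\big]-\Lambda,
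\]
and the expression in brackets lies in $[0,2]$. Since $\partial_\omega f_\omega=0$, Lemma~\ref{lem:tree} gives
\begin{equation}\label{eq:Gomega}
G_\omega=\delta+\gamma\nu z_\omega-A(z_\omega,\sigma_\omega)(2/z_\omega)^\gamma\qquad\text{if }z_\omega\ge6 .
\end{equation}
Let $\mathcal L_j$ be the set of leaves $\ell$ with $\ell_{j-1}=\omega_{j-1}$ and $\ell_j\ne\omega_j$. These sets partition $\mathcal L\setminus\{\omega\}$, and the total mass of $\mathcal L_j$ is $\bar z_{\omega_j}$. For $\ell\in\mathcal L_j$ we have $\partial_\ell f_\omega=a_j\chi'(\bar z_{\omega_j})$, and the terms with $k<j$ in $G_\ell$ and $G_\omega$ coincide. Lemma~\ref{lem:tree} and \eqref{eq:weights} therefore give
\begin{equation}\label{eq:Gell}
G_\ell-G_\omega\ge a_j\chi'(\bar z_{\omega_j})-27\gamma\sum_{k\ge j}a_k-2=1-a_j\big(1-\chi'(\bar z_{\omega_j})\big).
\end{equation}

\emph{The solution.} Write $x_*=(z,\sigma)$. By \eqref{eq:strong}, $z_\ell>0$ implies $G_\ell\le\min\{0,G_\omega\}$ at $x_*$. Hence \eqref{eq:Gell} forces $\bar z_{\omega_j}<2$ for every $j$. In particular, $z_\ell<2$ for $\ell\ne\omega$, so the corresponding $\sigma$-components of $g_\omega(x_*)$ equal $\gamma\nu'\sigma_\ell\ge0$.

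Suppose that $z_\omega\ge6$. The remaining $\sigma$-component is then negative by \eqref{eq:nuprime}, and \eqref{eq:strong} gives $\sigma_\omega=S$. Now \eqref{eq:Gomega} yields $G_\omega>0$, which contradicts $z_\omega>0$. Thus $z_\omega<6$ and $\|z\|_1\le2K+6$.

We have $\nabla d(0)=0$, $\partial d/\partial z_\ell\le\Gamma$ and $\partial_\sigma D\le0$. Hence $J(x,0)\le\Gamma\|z\|_1+1$ for every $x=(z,\sigma)\in Q$, and
\begin{equation}\label{eq:radii}
J(x_*,0)\le(2K+7)\Gamma,\qquad\max_{x\in Q}J(x,0)\le2\Gamma Z .
\end{equation}

\emph{The gap.} Suppose that $\widehat z_\omega,\widehat\sigma_\omega\le1$. Take $x=(z,\widehat\sigma)$ with $z=(\widehat z+Ze_\omega)/2$, so that $z_\omega\ge6$. Since $\varphi(z_\omega)\ge1/4$ and $\Phi+1\le2Z/\gamma$,
\[
A(z_\omega,\widehat\sigma_\omega)\ge\Big(\frac\gamma{8Z}\Big)^\eta\ge e^{-8Z\eta/\gamma}=e^{-\gamma\delta/4}\ge\frac12 .
\]
By \eqref{eq:Gomega}, $-1\le G_\omega(x)\le2\delta-Z^{-\gamma}/2=-2\delta$. Now apply \eqref{eq:Gell} at $x$. If $\bar z_{\omega_j}\ge2$, then $G_\ell(x)\ge0$ on $\mathcal L_j$. Otherwise $\sum_{\ell\in\mathcal L_j}\widehat z_\ell<4$ and $G_\ell(x)\ge-a_j$ on $\mathcal L_j$. Therefore
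\[
2\la g_\omega(x),\widehat x-x\ra=\sum_{\ell\ne\omega}G_\ell(x)\widehat z_\ell-(Z-\widehat z_\omega)G_\omega(x)\ge2\delta(Z-1)-4a .
\]
Moreover, $\delta(Z-2)\ge\sqrt Z/16\ge3\Gamma/16\ge4a$. It follows that
\[
\Gap(\widehat x)\ge\delta Z/2=Z^{1-\gamma}/16 .
\]
By Lemma~\ref{lem:hide}, for some $\omega$ this holds with probability at least $0.9$.

\emph{Scaling.} Multiply $d$ by $\Theta/(2\Gamma Z)$ and $g_\omega$ by $\mu\Theta/(\gamma\Gamma Z)$. The constants of the class become $\mu$ and $68\mu/\gamma=L$. The two quantities in \eqref{eq:radii} become at most $R^2$ and $\Theta$. By \eqref{eq:weights}, the gap is at least $\mu\Theta/(16a_1Z^\gamma)$.

Since $27\gamma\le1/2$, we have $a_1\le3e^{38\gamma K}$. Using $2K+7\le e^{3K}$, $\Gamma\le a_1/\gamma$ and $(3/\gamma)^{2\gamma}\le1.2$, we also get $Z^\gamma\le1.2\,e^{5\gamma K}(\Theta/R^2)^\gamma$. Thus
\[
16a_1Z^\gamma\le58\,e^{43\gamma(N+1)}(\Theta/R^2)^\gamma\le150\,e^{3000N/\kappa}(\Theta/R^2)^{68/\kappa},
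\]
which proves \eqref{eq:main}. \qed
\end{proof}

\begin{remark}
The right-hand side of \eqref{eq:main} tends to infinity with $\Theta$. So, for $\kappa\ge4000$, no number of queries depending only on $L,\mu,R,\varepsilon$ guarantees $\Gap(\widehat x)\le\varepsilon$. Taking $N=0$ and $\widehat x=x_0$ also shows that the weak gap admits no finite upper bound in terms of $L$, $\mu$ and a positive bound on $J(\widehat x,x_*)$.
\end{remark}

To see that Theorem~\ref{th:smooth} gives the correct order of complexity, we use the strongly monotone variant of mirror prox \cite{Nem} due to Cohen, Sidford and Tian \cite{CST}. The next lemma follows their analysis. We include the proof because we need the estimates in this particular form.

\begin{algorithm}[htp]
\caption{Mirror prox for relatively strongly monotone operators \cite{CST}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$, $L$, $\mu$, $d$.
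\FOR{$k=0,1,\dots$}
\STATE $w_k\in\arg\min_{x\in Q}\{\la g(x_k),x\ra+LV(x,x_k)\}$.
\STATE $x_{k+1}\in\arg\min_{x\in Q}\{\la g(w_k),x\ra+LV(x,x_k)+\mu V(x,w_k)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:upper}
Let $g$ satisfy \eqref{eq:mon} and \eqref{eq:smooth}, and put $q=1+1/\kappa$. Let $\widehat w_T$ be the average of $w_0,\dots,w_{T-1}$ with weights proportional to $q^k$. Then
\[
\la g(w_k),w_k-x_*\ra\le Lq^{-k}V(x_*,x_0),\qquad
\Gap(\widehat w_T)\le\frac{\mu\max_{x\in Q}V(x,x_0)}{q^T-1}.
\]
\end{lemma}
\begin{proof}
The optimality condition for $w_k$ gives
\[
\la g(x_k),w_k-y\ra\le L\big(V(y,x_k)-V(y,w_k)-V(w_k,x_k)\big).
\]
Adding \eqref{eq:smooth}, we obtain
\begin{equation}\label{eq:w}
\la g(w_k),w_k-y\ra\le LV(y,x_k)\quad\forall y\in Q .
\end{equation}
The optimality condition for $x_{k+1}$ gives
\[
\la g(w_k),x_{k+1}-x\ra\le LV(x,x_k)+\mu V(x,w_k)-(L+\mu)V(x,x_{k+1})-LV(x_{k+1},x_k).
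\]
Add \eqref{eq:w} with $y=x_{k+1}$ and use \eqref{eq:mon}:
\begin{equation}\label{eq:step}
\la g(x),w_k-x\ra\le L\big(V(x,x_k)-qV(x,x_{k+1})\big).
\end{equation}
For $x=x_*$ this yields $V(x_*,x_k)\le q^{-k}V(x_*,x_0)$, and the first claim follows from \eqref{eq:w}. For the second claim, multiply \eqref{eq:step} by $q^k$, sum over $k<T$, and use $\sum_{k<T}q^k=\kappa(q^T-1)$. \qed
\end{proof}

Consider all problems, in all dimensions, that satisfy \eqref{eq:mon}, \eqref{eq:smooth}, $J(x_*,x_0)\le R^2$ and $\max_{x\in Q}V(x,x_0)\le\Theta$. Let $N(\varepsilon)$ be the least number of queries with which a method can guarantee $\Gap(\widehat x)\le\varepsilon$ with probability at least $1/2$ on each of these problems.

\begin{corollary}\label{cor}
Let $\kappa\ge4000$, $\rho=\varepsilon/(\mu\Theta)\le10^{-5}$ and $\rho^{\kappa/300}\,\Theta\le R^2\le\Theta$. Then
\[
\frac{\kappa}{12000}\ln\frac{\mu\Theta}\varepsilon\le N(\varepsilon)\le2\Big\lceil(\kappa+1)\ln\Big(1+\frac{\mu\Theta}\varepsilon\Big)\Big\rceil .
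\]
\end{corollary}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper}. For the lower bound, note that $1/150\ge\rho^{1/2}$ and $(R^2/\Theta)^{68/\kappa}\ge\rho^{1/4}$. By Theorem~\ref{th:smooth}, a successful method must satisfy $\rho\ge\rho^{3/4}e^{-3000N/\kappa}$. \qed
\end{proof}

\section{Estimates for relatively strongly convex-concave saddle point problems}\label{sec:saddle}

Saddle point problems are the main application considered in \cite{STMA}. Let $Q=Q_1\times Q_2$, let $f(u,v)$ be continuously differentiable and convex-concave, and let
\begin{equation}\label{eq:saddle}
g=(\nabla_uf,-\nabla_vf),\qquad d(u,v)=d_1(u)+d_2(v).
\end{equation}
Denote by $V_i$ and $J_i$ the divergences generated by $d_i$. A solution $x_*=(u_*,v_*)$ is a saddle point of $f$. By convexity and concavity, the duality gap
\[
\DG(\widehat u,\widehat v)=\max_{v\in Q_2}f(\widehat u,v)-\min_{u\in Q_1}f(u,\widehat v)
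\]
is at least $\Gap(\widehat u,\widehat v)$. We show that a warm start nevertheless controls this larger quantity. Minimization is the special case in which $Q_2$ is a point.

\begin{theorem}\label{th:saddle}
Let $g$ and $d$ have the form \eqref{eq:saddle}, and let $V(x_*,x_0)\le R^2$.
\begin{enumerate}
\item[(a)] If $g$ is relatively $M$-bounded, then $\DG(x_0)\le2MR$.
\item[(b)] If $g$ is relatively $L$-smooth and relatively $\mu$-strongly monotone, then the iterates of Algorithm~\ref{alg} satisfy $\DG(w_k)\le7\kappa^2LR^2(1+1/\kappa)^{-k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $x_0=(u_0,v_0)$. Apply \eqref{eq:bnd} to the points $(u_0,v)$ and $(u_*,v)$. By convexity,
\[
f(u_0,v)-f(x_*)\le f(u_0,v)-f(u_*,v)\le M\sqrt{2V_1(u_*,u_0)} .
\]
Similarly, $f(x_*)-f(u,v_0)\le M\sqrt{2V_2(v_*,v_0)}$. The sum of these bounds is at most $2MR$.

(b) Fix $\widehat x=(\widehat u,\widehat v)\in Q$, and consider the mixed difference
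\[
\Delta(v,v')=f(\widehat u,v)-f(\widehat u,v')-f(u_*,v)+f(u_*,v')=\int_0^1I(t)\,dt,
\]
where $v_t=v'+t(v-v')$ and $I(t)=\la\nabla_vf(\widehat u,v_t)-\nabla_vf(u_*,v_t),v-v'\ra$. Apply \eqref{eq:smooth} first with $y=(u_*,v_t)$, $w=(\widehat u,v_t)$, $x=(\widehat u,v)$, and then with $y=(\widehat u,v_t)$, $w=(u_*,v_t)$, $x=(u_*,v')$. This gives
\begin{align*}
(1-t)I(t)&\le LV_2(v,v_t)+LV_1(\widehat u,u_*),\\
tI(t)&\le LV_2(v',v_t)+LV_1(u_*,\widehat u).
\end{align*}
By convexity of $d_2$, $V_2(v,v_t)\le(1-t)J_2(v,v')$ and $V_2(v',v_t)\le tJ_2(v,v')$. Hence $\Delta(v,v')\le LJ_1(\widehat u,u_*)+LJ_2(v,v')$.

Divide the segment $[v_*,v]$ into $r$ equal parts. The mixed differences of the parts add up to $\Delta(v,v_*)$, while their values of $J_2$ add up to $J_2(v,v_*)/r$. Thus
\begin{equation}\label{eq:mixed}
\Delta(v,v_*)\le rLJ_1(\widehat u,u_*)+\frac LrJ_2(v,v_*).
\end{equation}
Now let $v$ maximize $f(\widehat u,\cdot)$. By \eqref{eq:mon}, each function $-f(u,\cdot)-\mu d_2$ is convex. Therefore
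\[
f(\widehat u,v)-f(\widehat u,v_*)\ge\mu V_2(v_*,v),\qquad f(u_*,v_*)-f(u_*,v)\ge\mu V_2(v,v_*),
\]
and so $\Delta(v,v_*)\ge\mu J_2(v,v_*)$. Taking $r=\lceil2\kappa\rceil\le3\kappa$ in \eqref{eq:mixed}, we obtain
\[
f(\widehat u,v)-f(\widehat u,v_*)\le\Delta(v,v_*)\le6\kappa LJ_1(\widehat u,u_*).
\]
The same argument applies to the other variable. Consequently,
\[
\DG(\widehat x)\le f(\widehat u,v_*)-f(u_*,\widehat v)+6\kappa LJ(\widehat x,x_*)\le(1+6\kappa^2)\la g(\widehat x),\widehat x-x_*\ra,
\]
where the last step uses convexity-concavity, \eqref{eq:strong} and \eqref{eq:mon}. It remains to take $\widehat x=w_k$ and apply Lemma~\ref{lem:upper}. \qed
\end{proof}

\begin{remark}
Let $\kappa\ge4000$, $\varepsilon\le10^{-5}\mu\Theta$ and $R^2=\varepsilon/(7\kappa^2L)$. These parameters satisfy the assumptions of Corollary~\ref{cor}. Every saddle point problem of the form \eqref{eq:saddle} with these parameters is solved to duality gap $\varepsilon$ by the point $w_0$, which costs one query. General variational inequalities with the same parameters require at least $(\kappa/12000)\ln(\mu\Theta/\varepsilon)$ queries, even for the smaller weak gap.
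\end{remark}

\section{Conclusion}

We have determined how far the two estimates of \cite{STMA} can be improved by a warm start when accuracy is measured by the weak gap and the prox-function and dimension are arbitrary. For relatively bounded operators, the order $M^2/(\mu N)$ is optimal for every $R>0$. For relatively smooth operators with $\kappa\ge4000$, the linear rate in divergence has no counterpart for the weak gap that is independent of the size of the feasible set. In the range of Corollary~\ref{cor}, the complexity has order $\kappa\ln(\mu\Theta/\varepsilon)$. A guarantee in terms of $R$ therefore needs either additional structure, as in Example~\ref{ex:norm} and Theorem~\ref{th:saddle}, or a weaker criterion, such as the restricted gap of \cite{Nesterov}.

Our prox-functions were designed for these lower bounds, the dimensions are very large, and the numerical constants were not optimized. We do not know whether the same effect occurs for the entropy or the logarithmic barrier, or for every $\kappa>1$. Nor do we claim that the dependence on $R$ in \eqref{eq:main} is sharp below the range of Corollary~\ref{cor}.

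\end{document}
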